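\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pcol}{\Psi^{\mathrm{col}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\diag}{diag}

\title[Optimal conditioning of the HermiteGF basis]{Optimal scaling and sharp condition numbers for the HermiteGF basis of flat Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
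The HermiteGF method of Kormann, Lasser \& Yurova replaces flat Gaussians by a stable basis that depends on a scaling matrix, a center and a truncation parameter. We ask how well conditioned this basis can be made. In the flat limit, for every node set unisolvent for total degree $n$, we determine the least condition number up to a factor polynomial in $n$. This value, and parameters that attain it, are given by the lowest quadratic majorant of the logarithm of the Lebesgue function. For nodes with subexponential Lebesgue constants in a symmetric convex body, the optimal growth rate is an explicit function of the Banach--Mazur distance to the ball. It is $\sqrt d+\sqrt{d-1}$ for the cube in dimension $d\ge2$ and $1.5647\ldots$ for ellipsoids, and no real nodes do better than the latter. For a fixed shape matrix the lower bounds for domains persist if the center and the inverse scaling matrix stay bounded. They are attained on intervals and, for diagonal shape matrices and suitable nodes, on cubes.
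\end{abstract}

\section{Introduction}
Interpolation with Gaussians $\exp(-\|E(\bx-\bx_k)\|^2)$ is often most accurate for a small shape matrix $E$, where the Gaussians are nearly linearly dependent. RBF-QR methods \cite{FP,FLF,FM} remove this difficulty by changing the basis of the interpolation space. The HermiteGF method of Kormann, Lasser \& Yurova \cite{KLY} does so for anisotropic Gaussians in any dimension $d$. Its basis is built from Hermite polynomials in the variable $G^T(\bx-\bx_0)$, with the terms of degree $j$ damped by $t^{j/2}$.

The new collocation matrix has an invertible flat limit, but the experiments in \cite{KLY} show that its condition number still grows with the degree and depends on $G$ and $t$. A rule for choosing $G$ is left there for future work. We study the quantitative question behind it: \emph{how small can the condition number be made, and how does the answer depend on the shape of the domain?}

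\subsection{The new conditioning results}
We consider $N=\binom{n+d}{d}$ nodes that are unisolvent for total degree $n$ and serve both as centers and as collocation points. We use the spectral condition number and the stable basis before any cut-off. The first three results concern the flat limit.

\begin{enumerate}
\item Among the quadratic polynomials lying above the logarithm of the Lebesgue function on $\R^d$, take one, $q$, whose maximum over the nodes is least. The exponential of this maximum is the least condition number over all $G,t,\bx_0$, up to a factor polynomial in $n$. It is attained, up to such a factor, by taking $GG^T$ to be the Hessian of $q$, $\bx_0$ the minimizer of $q$, and $t=n/(n+1)$ (Theorem~\ref{thm:nodes}).

\item For nodes with subexponential Lebesgue constants in a compact set $\Omega$ with interior points, the least condition number is $\e^{n\mu(\Omega)+o(n)}$, where $\mu(\Omega)$ is defined in the same way from the Siciak extremal function (Theorem~\ref{thm:domain}). For a symmetric convex body at Banach--Mazur distance $D$ from the ball,
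\[
\e^{\mu(\Omega)}=\begin{cases}(1.5647\ldots)^{D^2},& D\le1.3128\ldots,\\ D+\sqrt{D^2-1},& D\ge1.3128\ldots\end{cases}
\]
(Theorem~\ref{thm:convex}). The optimal $G$ given there puts the body in Banach--Mazur position and scales it by an explicit multiple of $\sqrt n$.

\item No real nodes in any dimension beat the rate $1.5647\ldots$, and solid ellipsoids are the only domains that attain it (Theorem~\ref{thm:barrier}).

\item For nodes as in (2) and any fixed invertible $E$, the lower bound $\e^{n\mu(\Omega)-o(n)}$ remains valid as long as $\bx_0$ and $G^{-1}$ stay bounded (Theorem~\ref{thm:lower}). It is attained on intervals, and on cubes for diagonal $E$ and Leja-type nodes (Theorem~\ref{thm:cube}).
\end{enumerate}

\subsection{Previous work on conditioning}
The Hermite scale has so far been tuned by experiment, both in the Gauss-QR method \cite{FM} and in the HermiteGF method. Yurova \& Kormann \cite{YK} recommend $3\le\gamma L\le5$ for $G=\gamma$ on $[-L,L]$. Our rule is $\gamma L=0.9463\ldots\sqrt n$, which falls in this range for $11\le n\le27$.

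The closest rigorous results concern univariate Vandermonde matrices. Gautschi \& Inglese \cite{GI} proved exponential lower bounds for positive and for symmetric real nodes. Beckermann \cite{Be} showed that $1+\sqrt2$ is the best rate for monomials at arbitrary real nodes. Theorem~\ref{thm:barrier} is the counterpart of his result for scaled Hermite polynomials, and it borrows the idea of testing with Chebyshev polynomials. Gautschi \cite{Ga} treated orthogonal polynomials at their own Gauss nodes. Shen \& Serkh \cite{SS} bound inverse Vandermonde matrices through Green's functions, and Shah \& Urschel \cite{SU} obtain exponential rates from Lagrange polynomials. To our knowledge, the optimization over Hermite scalings has not been solved before, even for $d=1$. Our use of the Harish-Chandra--Itzykson--Zuber formula follows Bos \& De Marchi \cite{BD} and Yarotsky \cite{Ya}.

\subsection{Organization of the paper}
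Section~\ref{sec:basis} recalls the basis and proves a two-sided estimate for partial sums of Mehler's series. Section~\ref{sec:nodes} treats given nodes, Section~\ref{sec:domain} treats domains, and Section~\ref{sec:fixed} treats a fixed shape matrix. Section~\ref{sec:end} lists what remains open.

\section{HermiteGF basis}\label{sec:basis}
We write $\PP_n$ for the real polynomials of total degree at most $n$, where $n\ge1$, and $T_n$ for the Chebyshev polynomial. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_X$ is the supremum norm on $X$. For a matrix of full column rank, $\cond=\sigma_{\max}/\sigma_{\min}$.

\subsection{Stable basis and flat limit}
Let $h_\ell$, $\ell\in\mathbb N^d$, be the tensor products of physicists' Hermite polynomials. The polynomials $\hat h_\ell=h_\ell/\sqrt{2^{|\ell|}\ell!}$ are orthonormal for $\mathrm d\omega=\pi^{-d/2}\e^{-\|\by\|^2}\mathrm d\by$. A \emph{parameter triple} $\theta=(G,t,\bx_0)$ consists of an invertible $G\in\R^{d\times d}$, a number $t\in(0,1]$ and a point $\bx_0\in\R^d$. We set
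\[
\by(\bx)=G^T(\bx-\bx_0),\qquad H^0_\ell(\bx)=t^{|\ell|/2}\,\hat h_\ell(\by(\bx)).
\]
The HermiteGF functions are $H_\ell(\bx)=\e^{-\|E(\bx-\bx_0)\|^2}H^0_\ell(\bx)$. The generating function and Mehler's formula read (see \cite[\S2]{KLY})
\begin{gather}
\mathcal G_{\by}(\bz):=\exp\!\Big(\sqrt{2t}\,\bz^T\by-\frac t2\,\bz^T\bz\Big)=\sum_\ell t^{|\ell|/2}\hat h_\ell(\by)\frac{\bz^\ell}{\sqrt{\ell!}},\label{eq:gf}\\
\sum_\ell\tau^{|\ell|}\hat h_\ell(\by)^2=(1-\tau^2)^{-d/2}\exp\!\Big(\frac{2\tau}{1+\tau}\|\by\|^2\Big),\qquad 0<\tau<1.\label{eq:mehler}
\end{gather}

Let $X=\{\bx_1,\dots,\bx_N\}$ be unisolvent for $\PP_n$, let $E$ be invertible, and put $\bz_k=\sqrt{2/t}\,G^{-1}E^TE(\bx_k-\bx_0)$. The Gaussian centered at $\bx_k$ is a constant multiple of $\e^{-\|E(\bx-\bx_0)\|^2}\mathcal G_{\by(\bx)}(\bz_k)$. Let $L_Z$ denote interpolation of total degree $n$ at the points $\bz_k$, and define $\psi_\beta$ by
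\begin{equation}\label{eq:psi}
\sum_{|\beta|\le n}\psi_\beta(\bx)\frac{\bz^\beta}{\sqrt{\beta!}}=\e^{-\|E(\bx-\bx_0)\|^2}\big(L_Z\mathcal G_{\by(\bx)}\big)(\bz).
\end{equation}
Each $\psi_\beta$ is a combination of the $N$ Gaussians, and it equals $H_\beta$ plus a series in the $H_\ell$ with $|\ell|>n$. These two properties characterize the stable basis of \cite[\S3]{KLY}. Its collocation matrix is $\Pcol=(\psi_\beta(\bx_i))$.

For $E=\varepsilon E_0$ and $\varepsilon\to0$, the matrix $\Pcol$ tends to
\[
\bH_n=\bH_n(X,\theta)=\big(H^0_\ell(\bx_i)\big)_{\bx_i\in X,\ |\ell|\le n}.
\]
This is the case $m=n$ of Lemma~\ref{lem:compare} below. We also use $\bH_n$ for sets $X$ with more than $N$ points.

\subsection{Truncated Mehler formula}
By \eqref{eq:mehler}, the sum
\[
S(r)=\sum_{|\ell|\le n}t^{|\ell|}\hat h_\ell(\by)^2,\qquad r=\|\by\|,
\]
depends only on $r$. The next lemma says that $\log S$ is a concave function of $r^2$ up to an error $O(\log n)$. This is why quadratic polynomials govern the problem.

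\begin{lemma}[Truncated Mehler sum]\label{lem:mehler}
For $0<\tau\le t\le1$ put $U_\tau(r)=(t/\tau)^n\exp\big(\frac{2\tau}{1+\tau}r^2\big)$.
\begin{enumerate}
\item[(a)] $S(r)\le\e\,(n+1)^{d/2}\,U_\tau(r)$ for all $r\ge0$ and all $\tau\in(0,t]$.
\item[(b)] For every $R>0$ there is $\tau\in(0,t]$ with $U_\tau(R)\le\e^2n\,S(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\tau'=\tau n/(n+1)$. For $|\ell|\le n$ we have $t^{|\ell|}\le\e\,(t/\tau)^n\tau'^{\,|\ell|}$. Now apply \eqref{eq:mehler} with $\tau'$ and use $1-\tau'^2\ge1/(n+1)$.

(b) Taking $\by=(R,0,\dots,0)$ gives $S(R)\ge t^j\hat h_j(R)^2$ for $0\le j\le n$, with univariate $\hat h_j$. For $0\le s\le R^2/2$ define
\[
w(s)=\sqrt{R^2-2s},\qquad \tau(s)=\frac{R-w(s)}{R+w(s)}=\frac{2s}{(R+w(s))^2}.
\]
The function $\tau(s)$ increases from $0$ to $1$, satisfies $\tau(s)\ge s/(2R^2)$, and has the inverse $s=2\tau R^2/(1+\tau)^2$. Choose
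\[
s_0=\min\Big\{n,\frac{2tR^2}{(1+t)^2}\Big\},\qquad\tau=\tau(s_0)\le t.
\]
Then $f(s)=\log(t/\tau(s))$ is nonnegative and decreasing on $(0,s_0]$. Since $s_0=n$ or $\tau=t$, integration by parts gives
\[
\int_0^{s_0}f\dd s=s_0\log\frac t\tau+\int_0^\tau\frac{2R^2}{(1+v)^2}\dd v=\log U_\tau(R).
\]
If $s_0<1$, then $\tau=t$ and $\log U_\tau(R)=(1+t)s_0\le2$. As $S\ge1$, we are done.

Let $s_0\ge1$. We claim that $h_{i+1}(R)/h_i(R)\ge R+w(i)$ for integers $0\le i\le R^2/2$. Equality holds for $i=0$. The induction step follows from the three-term recurrence and $w(i-1)\ge w(i)$:
\[
\frac{h_{i+1}(R)}{h_i(R)}=2R-2i\,\frac{h_{i-1}(R)}{h_i(R)}\ge2R-\frac{2i}{R+w(i)}=R+w(i).
\]
Hence $t\,\hat h_{i+1}(R)^2/\hat h_i(R)^2\ge\frac{i}{i+1}\e^{f(i)}$ for $1\le i<s_0$. Also $t\,\hat h_1(R)^2=2tR^2$. With $j=\lceil s_0\rceil\le n$ we obtain
\[
S(R)\ge\frac{2tR^2}{j}\exp\sum_{i=1}^{j-1}f(i)\ge\frac{2tR^2}{n}\exp\int_1^{s_0}f\dd s.
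\]
Finally, $\int_0^1f\dd s\le\int_0^1\log(2tR^2/s)\dd s=1+\log(2tR^2)$, so $S(R)\ge U_\tau(R)/(\e n)$.
\end{proof}

\section{Optimal parameters for given nodes}\label{sec:nodes}
Let $X\subset\R^d$ be a set of $M$ points on which no nonzero element of $\PP_n$ vanishes identically. Define
\begin{equation}\label{eq:lambda}
\lambda_{n,X}(\bx)=\max\{|p(\bx)|:\ p\in\PP_n,\ \|p\|_X\le1\}.
\end{equation}
For $M=N$ this is the Lebesgue function. We call $q\in\PP_2$ a \emph{majorant} if $q\ge\log\lambda_{n,X}$ on all of $\R^d$, and we set
\begin{equation}\label{eq:mun}
\mu_n(X)=\min\big\{\max\nolimits_Xq:\ q\text{ is a majorant}\big\}.
\end{equation}
Since $\lambda_{n,X}\ge1$ and $\lambda_{n,X}(\bx)\to\infty$ as $\|\bx\|\to\infty$, every majorant has the form
\begin{equation}\label{eq:q}
q(\bx)=c+\tfrac12\|G^T(\bx-\bx_0)\|^2,\qquad c\ge0,\quad G\text{ invertible}.
\end{equation}
The minimum in \eqref{eq:mun} exists: majorants are convex and nonnegative, so a bound on $X$ bounds them on the convex hull of $X$, which has interior points.

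\begin{theorem}[Optimal parameters]\label{thm:nodes}
\leavevmode
\begin{enumerate}
\item[(a)] For every parameter triple $\theta$,
\[
\cond\bH_n(X,\theta)\ge\big(\e^3\,nM(n+1)^{d/2}\big)^{-1/2}\,\e^{\mu_n(X)}.
\]
\item[(b)] If \eqref{eq:q} is a majorant and $\theta=(G,t,\bx_0)$ with $n/(n+1)\le t\le1$, then
\[
\cond\bH_n(X,\theta)\le C_d\,M^{1/2}n^{d/2}\exp(\max\nolimits_Xq),
\]
where $C_d$ depends only on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts let $R=\max_X\|\by(\bx)\|>0$ and write $p=\sum_{|\ell|\le n}a_\ell H^0_\ell$, so that $\bH_na$ is the vector of values of $p$ on $X$.

(a) One row of $\bH_n$ has squared norm $S(R)$, so $\sigma_{\max}^2\ge S(R)$. If $\|p\|_X\le1$, then $\|a\|^2\le M/\sigma_{\min}^2$. Take $\tau$ from Lemma~\ref{lem:mehler}(b). The Cauchy--Schwarz inequality and Lemma~\ref{lem:mehler}(a) give
\[
\lambda_{n,X}(\bx)^2\le\frac{M\,S(\|\by(\bx)\|)}{\sigma_{\min}^2}\le\frac{\e M(n+1)^{d/2}}{\sigma_{\min}^2}\,U_\tau(\|\by(\bx)\|)=:\e^{2q(\bx)}.
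\]
This $q$ is quadratic, so it is a majorant. Its maximum on $X$ is taken where $\|\by\|=R$, and there $U_\tau(R)\le\e^2n\,\sigma_{\max}^2$. This proves (a).

(b) Passing from $1$ to $t$ multiplies $\bH_n$ by a diagonal matrix of condition number $t^{-n/2}\le\sqrt\e$, so we may take $t=1$. Lemma~\ref{lem:mehler}(a) with $\tau=1$ bounds the rows and yields
\[
\sigma_{\max}^2\le\e M(n+1)^{d/2}\e^{R^2}.
\]
Now regard $p$ as a function of $\by$, so that $\|a\|^2=\int p^2\dd\omega$. The functions $\hat h_\ell\,\e^{-\|\by\|^2/2}$ are eigenfunctions of $-\Delta+\|\by\|^2$ with eigenvalues $2|\ell|+d$. Therefore $\int\|\by\|^2p^2\dd\omega\le(2n+d)\|a\|^2$, and at least half of $\int p^2\dd\omega$ comes from the ball $\|\by\|^2\le4n+2d$. Since $q$ is a majorant, $p^2\e^{-\|\by\|^2}\le\e^{2c}\|p\|_X^2\le\e^{2c}\|\bH_na\|^2$ everywhere. Integrating over the ball gives
\[
\sigma_{\min}^{-2}\le\frac{2(4n+2d)^{d/2}}{\Gamma(1+d/2)}\,\e^{2c}.
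\]
It remains to note that $\max_Xq=c+R^2/2$.
\end{proof}

\begin{remark}[Choosing the parameters]
Problem \eqref{eq:mun} is a semi-infinite linear program for the $\binom{d+2}{2}$ coefficients of $q$ and the value of the maximum. It replaces the nonlinear search over $G$, $t$ and $\bx_0$. Any feasible $q$ certifies an upper bound. Moreover, by \eqref{eq:psi} the function $\psi_\beta$ depends on $t$ only through the factor $t^{|\beta|/2}$. One may thus select the cut-off with one value of $t$, as in \cite{KLY}, and rescale the columns afterwards.
\end{remark}

A scale that is too small is costly. In particular, the next lemma shows that for fixed $G$, bounded nodes and bounded $\bx_0$, the condition number grows faster than any exponential.

\begin{lemma}[Small scales]\label{lem:small}
Let $\bv$ be a unit vector and $r=\max_X|\bv^T\by(\bx)|$. Then $\cond\bH_n\ge\frac12\sqrt{2^nn!}\;r^{-n}$.
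\end{lemma}

\begin{proof}
The column of ones gives $\sigma_{\max}\ge\sqrt M$. Let $a$ be the coefficient vector of $p=T_n(\bv^T\by/r)$, so that $\|\bH_na\|\le\sqrt M$. As $t\le1$, we have $\|a\|\ge\|p\|_{L^2(\omega)}$. By rotation invariance of $\omega$, this norm is at least the coefficient of $\hat h_n(y)$ in $T_n(y/r)$, which is $\frac12\sqrt{2^nn!}\,r^{-n}$.
\end{proof}

\section{Growth rate on a domain}\label{sec:domain}
From now on $\Omega\subset\R^d$ is compact with nonempty interior. Define $\lambda_{n,\Omega}$ as in \eqref{eq:lambda}. This sequence is supermultiplicative in $n$, so
\[
V_\Omega=\sup_n\tfrac1n\log\lambda_{n,\Omega}=\lim_{n\to\infty}\tfrac1n\log\lambda_{n,\Omega}
\]
pointwise on $\R^d$. This is Siciak's extremal function \cite{Kl} at real points. It is nonnegative and differs from $\log(1+\|\bx\|)$ by a bounded amount. We put
\begin{equation}\label{eq:mu}
\mu(\Omega)=\min\big\{\max\nolimits_\Omega q:\ q\in\PP_2,\ q\ge V_\Omega\text{ on }\R^d\big\}.
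\end{equation}
As before, the minimum exists and all competitors have the form \eqref{eq:q}. The number $\mu(\Omega)$ is an affine invariant.

\subsection{General domains}
We call finite sets $X_n\subset\Omega$ \emph{well distributed} if
\[
\log\#X_n=o(n)\qquad\text{and}\qquad\log\Lambda_n=o(n),\quad\text{where }\Lambda_n=\max\nolimits_\Omega\lambda_{n,X_n}.
\]
Weakly admissible meshes \cite{CL} have this property. So do the Fekete points of $\Omega$, for which $\#X_n=N$ and $\Lambda_n\le N$.

\begin{theorem}[Optimal rate]\label{thm:domain}
If the sets $X_n\subset\Omega$ are well distributed, then
\[
\lim_{n\to\infty}\frac1n\log\inf_\theta\cond\bH_n(X_n,\theta)=\mu(\Omega).
\]
If $q_*=c+\frac12\|G_*^T(\bx-\bx_*)\|^2$ is optimal in \eqref{eq:mu}, then $\theta_n=(\sqrt n\,G_*,\,n/(n+1),\,\bx_*)$ attains this rate. The limit relation also holds with $\frac1m$ and $\bH_m(X_n,\theta)$, for any degrees $m=m(n)\in[n/2,n]$.
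\end{theorem}

\begin{proof}
For $m\le n$ we have $\lambda_{m,\Omega}\le\lambda_{m,X_n}\le\Lambda_n\lambda_{m,\Omega}$. Thus $mq_*+\log\Lambda_n$ is a majorant for $X_n$ and degree $m$. Theorem~\ref{thm:nodes}(b) gives the upper bound, and $\mu_m(X_n)/m\le\mu(\Omega)+o(1)$.

Conversely, let $mq_n$ be optimal for $\mu_m(X_n)$. Then $q_n\ge0$, and $q_n^{\lfloor m/2\rfloor}\in\PP_n$ implies
\[
\max\nolimits_\Omega q_n\le\Lambda_n^{1/\lfloor m/2\rfloor}\max\nolimits_{X_n}q_n=(1+o(1))\,\mu_m(X_n)/m.
\]
So $(q_n)$ is bounded in $\PP_2$. Since $q_n\ge\frac1m\log\lambda_{m,\Omega}$, every limit point lies above $V_\Omega$. Hence $\liminf\mu_m(X_n)/m\ge\mu(\Omega)$, and Theorem~\ref{thm:nodes}(a) gives the lower bound.
\end{proof}

\subsection{Symmetric convex bodies}
Let $u_*=0.7717\ldots$ be the positive root of $2u\tanh u=1$. It maximizes $u/\cosh^2u$ on $[0,\infty)$. We set
\[
D_*=\cosh u_*=1.3128\ldots,\qquad\mu_*=\frac{u_*}{D_*^2}=0.4477\ldots,\qquad\e^{\mu_*}=1.5647\ldots.
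\]
Let $\mathbb B$ be the closed unit ball. The Banach--Mazur distance to $\mathbb B$ of a convex body $\Omega=-\Omega$ is the least $D$ such that $\mathbb B\subset A\Omega\subset D\mathbb B$ for some matrix $A$.

\begin{theorem}[Banach--Mazur formula]\label{thm:convex}
With $\Omega$, $D$ and $A$ as above,
\[
\mu(\Omega)=\begin{cases}\mu_*D^2,&D\le D_*,\\ \arcosh D,&D\ge D_*.\end{cases}
\]
An optimal choice is $\bx_*=0$ and $G_*=\sqrt{2b}\,A^T$, where $b=\mu_*$ in the first case and $b=1/(2D\sqrt{D^2-1})$ in the second.
\end{theorem}

\begin{proof}
Let $\nu$ be the norm with unit ball $\Omega$. We recall the classical identity $\lambda_{n,\Omega}(\bx)=T_n(\max\{1,\nu(\bx)\})$ \cite{RS}. The upper bound is Chebyshev's inequality on the line through $0$ and $\bx$, and the lower bound comes from composing $T_n$ with a supporting functional. Hence
\[
V_\Omega(\bx)=g(\nu(\bx)^2),\qquad g(w)=\arcosh\sqrt{\max\{1,w\}}.
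\]
On $(1,\infty)$ the derivative $g'(w)=1/(2\sqrt{w(w-1)})$ decreases, and $g(w)/w$ takes its maximum $\mu_*$ at $w=D_*^2$. So the least concave majorant $\bar g$ of $g$ on $[0,\infty)$ equals $\mu_*w$ for $w\le D_*^2$ and $g(w)$ for $w\ge D_*^2$. The claim is that $\mu(\Omega)=\bar g(D^2)$.

Let $c+bw$ be the tangent to $\bar g$ at $D^2$. Its slope is the stated $b$. Since $\nu(\bx)\le\|A\bx\|\le D\nu(\bx)$, the polynomial $c+b\|A\bx\|^2$ lies above $V_\Omega$ and is at most $\bar g(D^2)$ on $\Omega$.

Conversely, let $q\ge V_\Omega$. Passing to the even part preserves this inequality and does not increase $\max_\Omega q$, so we may assume $q=c'+\|A'\bx\|^2$. Let $b'=\min_{\partial\Omega}\|A'\bx\|^2$. On a ray where this minimum is taken we find $c'+b'w\ge g(w)$ for all $w\ge0$, and hence $c'+b'w\ge\bar g(w)$. By the definition of $D$, $\max_\Omega\|A'\bx\|^2\ge D^2b'$. Therefore $\max_\Omega q\ge c'+b'D^2\ge\bar g(D^2)$.
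\end{proof}

The cube has $D=\sqrt d$ and $A=\mathrm{Id}$. For $G=\gamma\,\mathrm{Id}$ we obtain the following values.
\[
\begin{array}{l|c|c}
\Omega&\e^{\mu(\Omega)}&\text{optimal }\gamma/\sqrt n\\\hline
[-1,1],\ \text{or }\mathbb B\text{ for any }d&1.5647\ldots&0.9463\ldots\\
{[-1,1]^2}&1+\sqrt2&2^{-1/4}\\
{[-1,1]^d},\ d\ge2&\sqrt d+\sqrt{d-1}&(d(d-1))^{-1/4}
\end{array}
\]
On the square with $n=19$, that is $N=210$, the rule gives $\gamma\approx3.7$. The two-dimensional experiments in \cite{KLY} use the scale $3.5$.

\subsection{The smallest possible rate}

\begin{theorem}[Universal lower bound]\label{thm:barrier}
\leavevmode
\begin{enumerate}
\item[(a)] Every $X$ as in Section~\ref{sec:nodes} satisfies $\mu_n(X)\ge n\mu_*-\log2$. Hence, for all $\theta$,
\[
\cond\bH_n(X,\theta)\ge\tfrac12\big(\e^3\,nM(n+1)^{d/2}\big)^{-1/2}\,\e^{n\mu_*}.
\]
\item[(b)] Every compact $\Omega$ with nonempty interior satisfies $\mu(\Omega)\ge\mu_*$, with equality if and only if $\Omega$ is a solid ellipsoid.
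\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a majorant \eqref{eq:q} and let $R=\max_X\|\by(\bx)\|$. The polynomial $T_n(y_1/R)$ is bounded by $1$ on $X$. Evaluating it at $\by=RD_*\mathbf e_1$ gives $c+\frac12R^2D_*^2\ge nu_*-\log2$. Divide by $D_*^2$ and use $c\ge0$.

(b) Ellipsoids have $\mu=\mu_*$ by Theorem~\ref{thm:convex}. For general $\Omega$, choose affine coordinates in which an optimal $q$ is $c+b\|\bx\|^2$ and $\max_\Omega\|\bx\|=1$. Then $\Omega\subset\mathbb B$, and
\[
D_*^2\,\mu(\Omega)=D_*^2(c+b)\ge q(D_*\mathbf e_1)\ge V_\Omega(D_*\mathbf e_1)\ge V_{\mathbb B}(D_*\mathbf e_1)=u_*.
\]
Suppose $\Omega\ne\mathbb B$. After a rotation, $s\mathbf e_1\notin\Omega$ for some $|s|<1$. We show that the last inequality is then strict.

Let $\zeta_\pm(\bx)=x_1\pm\sqrt{\|\bx\|^2-1}$. On $\mathbb B$ these functions take values in the closed unit disc, and they take the values $s\pm\mathrm i\sqrt{1-s^2}$ only at $s\mathbf e_1$. So $\zeta_\pm(\Omega)$ lies in a set $\Sigma$ obtained from the closed unit disc by removing small open discs of equal radius around these two points. We choose the radius so small that $\e^{-u_*}\in\Sigma$.

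Let $g_\Sigma$ be the Green function of the complement of $\Sigma$ with pole at infinity. Then $g_\Sigma(\zeta)-\log|\zeta|$ is harmonic and nonnegative for $|\zeta|>1$, and positive near the two removed points. Hence $g_\Sigma(\e^{u_*})>u_*$. By the sharpness of Bernstein's lemma \cite[\S5.5]{Ra}, there are polynomials $P_k$ of degree at most $k$ with $\|P_k\|_\Sigma\le1$ and $\frac1k\log|P_k(\e^{u_*})|\to g_\Sigma(\e^{u_*})$. We normalize $P_k(\e^{u_*})>0$. Averaging $P_k(\zeta)$ with $\overline{P_k(\bar\zeta)}$ then makes the coefficients real.

Now $p_k=\frac12\big(P_k(\zeta_+)+P_k(\zeta_-)\big)$ belongs to $\PP_k$, because odd powers of the square root cancel. It is bounded by $1$ on $\Omega$. Since $\zeta_\pm(D_*\mathbf e_1)=\e^{\pm u_*}$, we have $p_k(D_*\mathbf e_1)\ge\frac12(P_k(\e^{u_*})-1)$. Thus $V_\Omega(D_*\mathbf e_1)\ge g_\Sigma(\e^{u_*})>u_*$.
\end{proof}

\section{Fixed shape matrix}\label{sec:fixed}
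We now keep $E$ fixed while $n\to\infty$ and study $\Pcol$ itself. The letter $C$ denotes constants that are independent of $n$ and may change from line to line.

\subsection{Lower bound}
We compare the stable basis with its flat limit on the subspace of degree at most $m$. The error is measured relative to the supremum norm of the polynomial, which makes the estimate uniform in $t$ and in large $G$.

\begin{lemma}[Comparison with the flat limit]\label{lem:compare}
Fix $\Omega$, an invertible $E_0$ and $K\ge1$. Let $X\subset\Omega$ be unisolvent for $\PP_n$ with Lebesgue constant $\Lambda$ on $\Omega$. Let $E=\varepsilon E_0$ with $0<\varepsilon\le1$, let $\|\bx_0\|\le K$ and $\|G^{-1}\|\le K$, and put $\varrho=\min\{n,\sqrt n/\|G^{-1}\|\}$. Then for $m\le n$ and $p=\sum_{|\beta|\le m}a_\beta H^0_\beta$,
\[
\Big\|\e^{\|E(\,\cdot\,-\bx_0)\|^2}\sum_{|\beta|\le m}a_\beta\psi_\beta-p\Big\|_\Omega\le C^n\Lambda\,n^m\varrho^{-n-1}\varepsilon^{2(n+1-m)}\,\|p\|_\Omega,
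\]
where $C$ depends only on $\Omega$, $E_0$ and $K$.
\end{lemma}

\begin{proof}
Let $B=E^TE$, $Q=G^{-1}B$ and $\Omega_0=\Omega-\bx_0$. The substitution $\bz=\sqrt{2/t}\,Q\bw$ turns $L_Z$ into interpolation $L$ at the points $\bx_k-\bx_0$, and it turns $\mathcal G_{\by(\bx)}$ into
\[
f_\bx(\bw)=\exp\big(2(\bx-\bx_0)^TB\bw-\bw^TQ^TQ\bw\big).
\]
Consider the functional $\phi(f)=\sum_{|\beta|\le m}a_\beta\sqrt{\beta!}\,[\bz^\beta]f$, where $[\bz^\beta]$ extracts a Taylor coefficient. By \eqref{eq:gf} and \eqref{eq:psi},
\[
\phi(f_\bx)=p(\bx),\qquad\phi(Lf_\bx)=\e^{\|E(\bx-\bx_0)\|^2}\sum a_\beta\psi_\beta(\bx).
\]
Let $r_\bx$ be $f_\bx$ minus its Taylor polynomial of degree $n$. The difference to be estimated is then $\phi(Lr_\bx)$.

For $\bx\in\Omega$, $\bw\in\Omega_0$ and complex $\zeta$ with $|\zeta|=2K\varrho/\varepsilon^2\ge2$, the definition of $\varrho$ gives $|f_\bx(\zeta\bw)|\le\e^{Cn}$. Cauchy's estimate in $\zeta$ yields
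\begin{equation}\label{eq:rem}
\|Lr_\bx\|_{\Omega_0}\le\Lambda\|r_\bx\|_{\Omega_0}\le C^n\Lambda\,(\varepsilon^2/\varrho)^{n+1}.
\end{equation}

Next write $p(\bx)=\sum_{|\alpha|\le m}p_\alpha(2B(\bx-\bx_0))^\alpha$. Then
\[
\phi(f)=\sum_{|\alpha|\le m}p_\alpha\,\partial_\bw^\alpha\big(\e^{\bw^TQ^TQ\bw}f\big)(0).
\]
Indeed, both sides depend only on the Taylor polynomial of $f$ of degree $m$. They agree on all $f_\bx$ with $\bx\in\R^d$, and the Taylor polynomials of these functions span $\PP_m$.

Since $\Omega$ contains a cube, Bernstein's inequality in each variable bounds an element of $\PP_n$ on any fixed bounded subset of $\mathbb C^d$ by $C^n$ times its norm on $\Omega$. The same holds for $\Omega_0$. Cauchy's estimates therefore give $|p_\alpha|\le C^n\varepsilon^{-2m}\|p\|_\Omega$. As $\|Q\|\le C$ and $\alpha!\le n^m$, they also give
\[
|\phi(f)|\le C^nn^m\varepsilon^{-2m}\|p\|_\Omega\|f\|_{\Omega_0},\qquad f\in\PP_n.
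\]
Combining this with \eqref{eq:rem} proves the lemma.
\end{proof}

\begin{theorem}[Lower bound for fixed $E$]\label{thm:lower}
Let $E$ be invertible and $K\ge1$. Let $X_n\subset\Omega$ be unisolvent for $\PP_n$ and well distributed. Then
\[
\liminf_{n\to\infty}\frac1n\log\inf_\theta\cond\Pcol\ge\mu(\Omega),
\]
where the infimum is over all $\theta$ with $\|G^{-1}\|\le K$, $\|\bx_0\|\le K$ and $0<t\le1$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,\frac12)$ and $\eta\in(0,1)$. We apply Lemma~\ref{lem:compare} with $\varepsilon=1$ and choose $m$ as follows.
\begin{itemize}
\item If $\sigma_{\min}(G)\ge\eta\sqrt n$, then $\varrho\ge\eta n$, and we take $m=\lfloor(1-\delta)n\rfloor$.
\item Otherwise we use $\varrho\ge\sqrt n/K$ and take $m=\lfloor n/3\rfloor$.
\end{itemize}
In both cases $n^m\varrho^{-n-1}$ decays faster than any exponential, uniformly in $\theta$. Put $W=\diag(\e^{\|E(\bx_i-\bx_0)\|^2})$, which has bounded condition number. Since $\|p\|_\Omega\le\Lambda_n\|\bH_ma\|$, for large $n$ we obtain
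\[
\|W\Pcol a-\bH_ma\|\le\tfrac12\|\bH_ma\|
\]
for all $a$ supported on $|\beta|\le m$. Consequently $\cond\Pcol\ge C^{-1}\cond\bH_m(X_n,\theta)$.

In the first case, Theorem~\ref{thm:domain} gives $\log\cond\bH_m\ge(1-\delta)n\mu(\Omega)-o(n)$. In the second case, choose a unit vector $\bv$ with $\|G\bv\|<\eta\sqrt n$. Lemma~\ref{lem:small} applies with $r\le C\eta\sqrt n$, where $C$ is independent of $\eta$, and gives
\[
\cond\bH_m\ge\frac12\Big(\frac{2m}{\e\,C^2\eta^2n}\Big)^{m/2}.
\]
For small $\eta$ and large $n$ this exceeds $\e^{n\mu(\Omega)}$. Finally let $\delta\to0$.
\end{proof}

\subsection{Sharpness on intervals and cubes}
Let $\xi_0,\xi_1,\ldots\in[-1,1]$ be distinct, and suppose that the Lebesgue constants $\Lambda^{(j)}$ of $\xi_0,\dots,\xi_j$ satisfy $\log\Lambda^{(j)}=o(j)$. Leja points of $[-1,1]$ have this property \cite{TT}. We use the nodes
\begin{equation}\label{eq:grid}
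X_n=\{(\xi_{\alpha_1},\dots,\xi_{\alpha_d}):|\alpha|\le n\}.
\end{equation}

\begin{theorem}[Exact rate for fixed $E$]\label{thm:cube}
Let $\Omega=[-1,1]^d$, let $E$ be diagonal and invertible, and let $X_n$ be given by \eqref{eq:grid}. Choose $\bx_0=0$, $t=n/(n+1)$ and $G=\sqrt{2bn}\,\mathrm{Id}$, with $b$ from Theorem~\ref{thm:convex}. Then
\[
\lim_{n\to\infty}(\cond\Pcol)^{1/n}=\begin{cases}\e^{\mu_*},&d=1,\\ \sqrt d+\sqrt{d-1},&d\ge2.\end{cases}
\]
For $d=1$ the same holds for arbitrary well distributed sets of $n+1$ points.
\end{theorem}

\begin{proof}
We use a standard telescoping formula (cf.\ \cite{CCS}). For each coordinate, let $J_j$ be interpolation at $\xi_0,\dots,\xi_j$ from the span of functions $e_0,\dots,e_j$, assumed uniquely solvable, and let $J_{-1}=0$. The functions may depend on the coordinate. The operator
\begin{equation}\label{eq:tele}
J=\sum_{|\alpha|\le n}\ \bigotimes_{i=1}^d\,(J_{\alpha_i}-J_{\alpha_i-1})
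\end{equation}
uses only values on $X_n$. It reproduces each product $e_{\beta_1}\otimes\dots\otimes e_{\beta_d}$ with $|\beta|\le n$, because the terms with $\alpha\not\le\beta$ vanish on it and the others telescope. So $J$ is interpolation on $X_n$ from the span of these products.

With $e_j(x)=x^j$ we see that the sets $X_n$ are unisolvent and well distributed. Theorem~\ref{thm:lower} then gives the lower bound. For the upper bound, the proof of Theorem~\ref{thm:convex} provides $c$ with
\[
V_\Omega(\bx)\le c+b\|\bx\|^2,\qquad c+bd=\mu(\Omega).
\]
We show that $\|\Pcol\|\le\e^{nbd+o(n)}$ and $\|(\Pcol)^{-1}\|\le\e^{nc+o(n)}$.

\emph{Norm of the matrix.} Consider the Fock norm $\|f\|_{\mathcal F}^2=\sum_\ell\ell!\,|[\bz^\ell]f|^2$. It is the Hilbert tensor product of the univariate Fock norms. By \eqref{eq:psi}, the row of $\Pcol$ at $\bx$ has norm at most $\|L_Z\mathcal G_{\by(\bx)}\|_{\mathcal F}$.

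As $E$ and $G$ are diagonal, the points $\bz_k$ form a grid of type \eqref{eq:grid} whose univariate nodes satisfy $|\zeta_j|\le\rho=C/\sqrt n$. So $L_Z$ has the form \eqref{eq:tele}, and its univariate factors are the Newton terms $f\mapsto f[\zeta_0,\dots,\zeta_j]\prod_{i<j}(z-\zeta_i)$. The divided difference of $z^{j+r}$ is a sum of $\binom{j+r}{r}$ monomials of degree $r$ in the nodes. Hence
\begin{align*}
|f[\zeta_0,\dots,\zeta_j]|&\le\|f\|_{\mathcal F}\sum_{r\ge0}\binom{j+r}{r}\frac{\rho^r}{\sqrt{(j+r)!}}\le\frac{\|f\|_{\mathcal F}}{\sqrt{j!}}\sum_{r\ge0}\frac{(\rho\sqrt{j+r})^r}{r!},\\
\Big\|\prod_{i<j}(z-\zeta_i)\Big\|_{\mathcal F}&\le\sum_{r=0}^j\binom jr\rho^r\sqrt{(j-r)!}\le\sqrt{j!}\;\e^{\rho\sqrt j}.
\end{align*}
For $j\le n$ we have $\rho\sqrt{j+r}\le C\sqrt{1+r}$, so the Newton terms are uniformly bounded, and $L_Z$ has norm at most $CN$. By \eqref{eq:mehler}, $\|\mathcal G_\by\|_{\mathcal F}^2\le(n+1)^{d/2}\e^{\|\by\|^2}$. Since $\|\by\|^2\le2bnd$ on $\Omega$, the first bound follows.

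\emph{Norm of the inverse.} Let $F=\e^{\|E\bx\|^2}\sum a_\beta\psi_\beta$, so that $\|F\|_{X_n}\le C\|\Pcol a\|$. Then $F=JF$, where $J$ is built from $e_j(x)=\e^{\kappa\xi_jx}$ with $\kappa=2E_{ii}^2$ in the $i$th coordinate. The Harish-Chandra--Itzykson--Zuber formula (see \cite[Eq.~(2)]{Ya}) states that
\[
\det\big(\e^{\kappa s_i\xi_k}\big)_{i,k=0}^j=\mathrm{const}\cdot\prod_{i<k}(s_k-s_i)\int_{\mathrm U(j+1)}\e^{\kappa\operatorname{tr}(\diag(s)\,U\diag(\xi)\,U^*)}\dd U,
\]
with Haar measure $\mathrm dU$ and a nonzero constant independent of $s$. Changing $s_k$ from $\xi_k$ to $x$ changes the exponent by at most $\kappa|x-\xi_k|$. By Cramer's rule, the $k$th cardinal function of $J_j$ is thus bounded in modulus by $\e^{\kappa|x-\xi_k|}$ times that of the $k$th Lagrange polynomial. The Lebesgue function of $J_j$ is therefore at most
\[
\Lambda^{(j)}\exp\big(\kappa(1+|x|)+jV_{[-1,1]}(x)\big),\qquad x\in\R.
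\]
Since $V_\Omega(\bx)=\max_iV_{[-1,1]}(x_i)$, formula \eqref{eq:tele} yields
\[
|F(\bx)|\le\exp\big(o(n)+C\|\bx\|+nV_\Omega(\bx)\big)\,\|\Pcol a\|
\]
uniformly on $\R^d$. The Hermite coefficients of $F$ of degree at most $n$ are $t^{|\beta|/2}a_\beta$, and $t^{-n}\le\e$. Bessel's inequality gives
\[
\|a\|^2\le\e\int F^2\dd\omega\le\e^{o(n)}\|\Pcol a\|^2\int_{\R^d}\e^{2C\|\bx\|+2n(V_\Omega(\bx)-b\|\bx\|^2)}\dd\bx.
\]
The last integral is at most $\e^{2(n-1)c}$ times its finite value for $n=1$. This proves the second bound.

For $d=1$ we have $J=J_n$, so only the Lebesgue constant of the full node set is used. The nodes then need not be nested.
\end{proof}

\section{Conclusion and Outlook}\label{sec:end}
In the flat limit, the three parameters of the HermiteGF basis can be read off from one quadratic polynomial. On a fixed domain with well distributed nodes, scaling $G$ like $\sqrt n$ reduces the growth of the condition number from superexponential to exponential. The best rate is $\e^{\mu(\Omega)}$, and it is never below $1.5647\ldots$.

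Three questions remain open. For fixed $E\ne0$ and $d\ge2$, we have matched the lower bound only on cubes, with diagonal $E$ and the nodes \eqref{eq:grid}. We have not treated node counts between consecutive values of $\binom{n+d}{d}$. Finally, our bounds concern the matrix as it is formed in \cite{KLY}. They do not cover additional row or column scalings, and they are not lower bounds for rounding errors, since an ill-conditioned basis can still give accurate interpolants of smooth data \cite{SS}.

\begin{thebibliography}{99}
\bibitem{Be} B. Beckermann, \emph{The condition number of real Vandermonde, Krylov and positive definite Hankel matrices}, Numer. Math. 85 (2000), 553--577.
\bibitem{BD} L. Bos and S. De Marchi, \emph{On optimal points for interpolation by univariate exponential functions}, Dolomites Res. Notes Approx. 4 (2011), 8--12.
\bibitem{CL} J.-P. Calvi and N. Levenberg, \emph{Uniform approximation by discrete least squares polynomials}, J. Approx. Theory 152 (2008), 82--100.
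\bibitem{CCS} A. Chkifa, A. Cohen, and C. Schwab, \emph{High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs}, Found. Comput. Math. 14 (2014), 601--633.
\bibitem{FM} G. E. Fasshauer and M. J. McCourt, \emph{Stable evaluation of Gaussian radial basis function interpolants}, SIAM J. Sci. Comput. 34 (2012), A737--A762.
\bibitem{FLF} B. Fornberg, E. Larsson, and N. Flyer, \emph{Stable computations with Gaussian radial basis functions}, SIAM J. Sci. Comput. 33 (2011), 869--892.
\bibitem{FP} B. Fornberg and C. Piret, \emph{A stable algorithm for flat radial basis functions on a sphere}, SIAM J. Sci. Comput. 30 (2007), 60--80.
\bibitem{Ga} W. Gautschi, \emph{The condition of Vandermonde-like matrices involving orthogonal polynomials}, Linear Algebra Appl. 52/53 (1983), 293--300.
\bibitem{GI} W. Gautschi and G. Inglese, \emph{Lower bounds for the condition number of Vandermonde matrices}, Numer. Math. 52 (1988), 241--250.
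\bibitem{Kl} M. Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.
\bibitem{KLY} K. Kormann, C. Lasser, and A. Yurova, \emph{Stable interpolation with isotropic and anisotropic Gaussians using Hermite generating function}, arXiv:1905.09542.
\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{RS} T. J. Rivlin and H. S. Shapiro, \emph{A unified approach to certain problems of approximation and minimization}, J. Soc. Indust. Appl. Math. 9 (1961), 670--699.
\bibitem{SU} R. Shah and J. Urschel, \emph{On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices}, arXiv:2604.15135.
\bibitem{SS} Z. Shen and K. Serkh, \emph{On polynomial interpolation in the monomial basis}, arXiv:2212.10519.
\bibitem{TT} R. Taylor and V. Totik, \emph{Lebesgue constants for Leja points}, IMA J. Numer. Anal. 30 (2010), 462--486.
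\bibitem{Ya} D. Yarotsky, \emph{Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes}, arXiv:1205.5961.
\bibitem{YK} A. Yurova and K. Kormann, \emph{Stable evaluation of Gaussian radial basis functions using Hermite polynomials}, arXiv:1709.02164.
\end{thebibliography}

\end{document}
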